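# Realizing Polymatroids by Multicast Networks: A Cubic Law for the Number of Sinks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Han showed that, when $p$ independent sources are multicast to $q$ sinks over an acyclic network, the capacity region is an intersection of $q$ polymatroids defined by minimum cuts. This paper takes up the inverse problem: how many sinks are needed for the capacity region to match a prescribed polymatroid within a factor $\alpha\ge2$? We show that, for the worst polymatroid, the logarithm of this number is $p/\alpha^3$, up to powers of $\log\alpha$, constant factors and an additive $O(\log p)$. The converse holds for networks of any size and with any real capacities. The direct part uses only two-hop networks. In particular, every fixed factor requires exponentially many sinks. We also bound the number of sinks needed to match the capacity function itself, which governs correlated sources. There the exponent of $\alpha$ lies between 2 and 3.

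## I. Introduction

The rates at which several sources can feed one sink form a polymatroid (Megiddo [5], Han [3]). Han [1], [2] combined this with the multicast theorem of Ahlswede, Cai, Li and Yeung [4]. In his theorem each sink contributes one polymatroid, and the network enters only through their pointwise minimum.

It is natural to ask whether this description can be reversed, so that polymatroids and networks become interchangeable. With one sink for each of the $2^p-1$ rate constraints, any polymatroid on $p$ sources is a capacity region. However, one sink behind a large network can impose very many constraints at once. One might therefore hope that a few sinks suffice if some loss in rate is tolerated.

This paper determines how far that hope can be met. For a tolerated factor $\alpha$, the worst-case number of sinks is exponential in $p/\alpha^3$, up to the logarithmic terms in Theorem III.1.

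Several related questions have been studied. Živný, Cohen and Jeavons [6] showed that some submodular functions of four variables are not exactly representable by minimum cuts, even with auxiliary nodes. Balcan and Harvey [7] constructed matroids that cannot be described in polynomial space within a factor of about $p^{1/3}$; see also [8], [9]. Rothvoß [11] showed that some matroid polytopes need extended formulations of exponential size. These last bounds rest on counting descriptions. They restrict the total size of a network, and do not restrict its number of sinks when the number of relays is free.

On the side of constructions, Goemans, Harvey, Iwata and Mirrokni [10] approximate a polymatroid within $O(\sqrt p\log p)$ by means of an ellipsoid. Barvinok's theorem on symmetric convex bodies [12] gives a factor $\alpha$ with a number of inequalities exponential in about $p/\alpha^2$. To our knowledge this is the best bound for our problem that follows from earlier work. The direct part below replaces $\alpha^2$ by $\alpha^3$.

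Some of our tools are borrowed. The matroid in the converse is a form of the construction in [7], with an added pseudorandomness property. Lemma IV.1 is related to work on matroids under pairwise independence by Dughmi, Kalayci and Patel [13] and by Gupta, Hu, Kehne and Levin [14]. Its proof uses an iteration in the manner of De Giorgi. The direct part uses the submodular upper bounds of Nemhauser, Wolsey and Fisher [15], fingerprints in the spirit of Kleitman and Winston [16], and the argument behind the Johnson bound.

Section II fixes notation and Section III states the main result. Sections IV and V prove its converse and direct parts. Section VI treats capacity functions and gives an explicit example.

## II. Preliminaries and Notations

### A. Networks and capacity functions

A network $\mathcal N$ is a finite directed graph $(V,E)$ with capacities $c_{uv}\ge0$, a set $\Phi$ of $p$ sources, and a disjoint set $\Psi$ of $q$ sinks. Write $c(M,\overline M)$ for the total capacity of the edges leaving $M\subset V$. For $S\subset\Phi$ put
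$$\rho_t(S)=\min\{c(M,\overline M):S\subset M,\ t\notin M\},\qquad \rho_{\mathcal N}(S)=\min_{t\in\Psi}\rho_t(S).$$
For a vector $R$ write $R(S)=\sum_{s\in S}R_s$. For a set function $f$ put
$$P(f)=\{R\ge0: R(S)\le f(S)\text{ for all }S\subset\Phi\}.$$

For acyclic networks with no edges entering the sources, Han's theorem [1, Sec. III] says that stationary ergodic sources are transmissible to all sinks if and only if $H(X_S|X_{\overline S})\le\rho_{\mathcal N}(S)$ for every nonempty $S$. For independent sources the capacity region is therefore
$$\mathcal C(\mathcal N)=\bigcap_{t\in\Psi}P(\rho_t).\tag{1}$$
We take (1) as a definition when the graph has cycles.

### B. Polymatroids

A polymatroid is a nondecreasing submodular function $f$ on the subsets of $\Phi$ with $f(\emptyset)=0$. Write $f(S|Z)=f(S\cup Z)-f(Z)$. We use the standard fact that the maximum of $R(S)$ over $P(f)$ is $f(S)$.

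**Definition II.1.** A network *realizes $f$ within $\alpha$* if
$$P(f)\subset\mathcal C(\mathcal N)\subset\alpha P(f).$$
Let $Q(p,\alpha)$ be the least $q$ such that every polymatroid on $p$ sources is realized within $\alpha$ by a network with at most $q$ sinks.

Logarithms are to base 2. We write $\binom p{\le u}$ for the number of subsets of $\Phi$ of size at most $u$. It is at most $(ep/u)^u$ for $0<u\le p$.

## III. Main Result

**Theorem III.1.** There are absolute constants $K_0,K_1>0$ such that, for all $p\ge2$ and $\alpha\ge2$,
$$\frac{K_0\,p}{\alpha^3\log^3\alpha}-6\log p\ \le\ \log Q(p,\alpha)\ \le\ \frac{K_1\,p\log^9\alpha}{\alpha^3}+K_1\log p .$$
The lower bound holds already for a matroid rank function, with cycles allowed in the network. The upper bound is attained by acyclic networks in which every source–sink path has two edges.

**Remark III.1.** Letting first $p\to\infty$ and then $\alpha\to\infty$, the quantity $p^{-1}\log Q(p,\alpha)$ behaves as $\alpha^{-3+o(1)}$. Thus arbitrarily deep networks do not improve the worst-case exponent of two-hop networks.

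**Remark III.2 (lower capacities).** The converse treats each sink separately, so the $q$ functions $\rho_t$ may come from different graphs. This covers the multiple-access networks of [1, Sec. VI], whose edges also have lower capacities $\underline c$.

Indeed, suppose such a network has a feasible flow $g$ with source rates $R^0\ge0$. For $t\notin M$, conservation gives
$$c(M,\overline M)-\underline c(\overline M,M)=(c-g)(M,\overline M)+(g-\underline c)(\overline M,M)+R^0(M\cap\Phi).$$
The right side is an ordinary cut value in the residual graph with added edges $(s,t)$ of capacity $R^0_s$. Reversing all edges covers the broadcast networks of [1].

## IV. Converse Part

We construct a matroid $f$ and exponentially many rate vectors far outside $P(f)$. We then show that a sink which admits all of $P(f)$ can exclude only polynomially many of these vectors.

### C. An inequality for minimum cuts

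The following lemma is the only place where the converse uses the graph. Its constants do not depend on the size of the graph.

**Lemma IV.1.** Let $\rho=\rho_t$ for a sink of any network. Let $T$ be a random subset of $\Gamma\subset\Phi$, with $\pi_s=\Pr\{s\in T\}\ge\pi_0>0$ for all $s\in\Gamma$. Suppose that, for an integer $n\ge1$,
$$\mathbb E\big[\,|T\cap H|\ \big|\ s\in T\big]\le\Lambda\qquad(s\in\Gamma,\ |H|\le n).\tag{2}$$
Put $\ell=\mathbb E\rho(T)$. Then there are weights $w_s\ge0$ such that
$$\sum_{s\in\Gamma}\pi_sw_s\le2^{11}\Lambda\ell,\qquad \rho(B)\le\frac{8\Lambda\ell}{n\pi_0}+w(B)\quad\text{for all }B\subset\Gamma.$$

*Proof.* We use the identity
$$\sum_{(u,v)\in E}c_{uv}(\varphi(u)-\varphi(v))^+=\int_0^\infty c(\{\varphi>\theta\},\{\varphi\le\theta\})\,d\theta,\tag{3}$$
valid for every $\varphi:V\to[0,1]$. Note also that (2) gives
$$\mathbb E|T\cap H|^2\le\Lambda\pi(H)\qquad(H\subset\Gamma,\ |H|\le n).\tag{4}$$

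*Step 1: removing a common cut.* Let $x(v)$ be the indicator that $v$ lies on the source side of a minimum cut for $T$. Put
$$\bar y(v)=\mathbb E\,x(v),\qquad y_s(v)=\mathbb E[x(v)\mid s\in T],\qquad \theta_0=\frac{n\pi_0}{8\Lambda}.$$
By convexity, the left side of (3) for $\bar y$ is at most $\ell$. Hence some set $Z=\{\bar y>\theta\}$ with $0<\theta<\theta_0$ has $c(Z,\overline Z)\le\ell/\theta_0$. Clearly $t\notin Z$.

For $v\notin Z$ let $H(v)=\{s\in\Gamma:y_s(v)\ge1/2\}$. If $H(v)$ contained an $n$-element set $H$, then Cauchy–Schwarz and (4) would give
$$\pi(H)/2\le\mathbb E\big[x(v)|T\cap H|\big]\le\sqrt{\theta_0\Lambda\pi(H)}.$$
This means $\pi(H)\le n\pi_0/2$, which is impossible. So $|H(v)|<n$.

*Step 2: a recursion.* Let $\|\varphi\|$ be the left side of (3) restricted to edges with both ends outside $Z$. For $b\in[1/2,1]$, call functions $z_s:\overline Z\to[0,1]$, $s\in\Gamma$, *$b$-admissible* if $z_s=1$ wherever $y_s\ge b$, and $z_s=0$ wherever $y_s<1/2$. Let $F(b)$ be the minimum of $\sum_s\pi_s\|z_s\|$ over such families. Then $F(b)\le F(1/2)<\infty$. We claim that
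$$F(b+2\varepsilon)\le\frac{16\Lambda\ell}{\varepsilon^2}+\frac{F(b)}8\qquad(\varepsilon>0,\ b+2\varepsilon\le1).\tag{5}$$

Take an optimal $b$-admissible family and put $L=8\Lambda/\varepsilon$. Define
$$N(v)=\sum_{s\in T}z_s(v),\qquad x'(v)=\min\{1,\ x(v)+N(v)/L\},\qquad y_s'(v)=\mathbb E[x'(v)\mid s\in T].$$
Since $N(v)\le|T\cap H(v)|$, we have $\mathbb E[N(v)\mid s\in T]\le\Lambda$. Consequently $y_s\le y_s'\le y_s+\varepsilon$.

Let $z_s'$ be $(y_s'-b-\varepsilon)/\varepsilon$ truncated to $[0,1]$. If $z_s'(v)>0$, then $y_s(v)>b$ and so $z_s(v)=1$. If $y_s(v)\ge b+2\varepsilon$, then $z_s'(v)=1$. Thus the new family is $(b+2\varepsilon)$-admissible. For each edge $(u,v)$ outside $Z$, convexity gives
$$\sum_s\pi_s(z_s'(u)-z_s'(v))^+\le\frac1\varepsilon\,\mathbb E\big[N(u)(x'(u)-x'(v))^+\big].\tag{6}$$

Put $\delta_s=(z_s(u)-z_s(v))^+$, so that $N(u)-N(v)\le\delta(T)$. For every outcome,
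$$N(u)(x'(u)-x'(v))^+\le2L(x(u)-x(v))^++N(u)\delta(T)/L.\tag{7}$$
There are three cases.

- If $N(v)\ge L$, the left side is zero.
- If $N(u)\le2L$, use $(x'(u)-x'(v))^+\le(x(u)-x(v))^++\delta(T)/L$.
- Otherwise $\delta(T)>L$, and the last term of (7) is at least $N(u)$.

Moreover,
$$\mathbb E[N(u)\delta(T)]=\sum_s\pi_s\delta_s\,\mathbb E[N(u)\mid s\in T]\le\Lambda\sum_s\pi_s\delta_s .$$
Insert (7) into (6), multiply by $c_{uv}$ and sum over the edges. The result is $F(b+2\varepsilon)\le\varepsilon^{-1}(2L\ell+\Lambda F(b)/L)$, which is (5).

*Step 3: conclusion.* With $b_j=\frac12+2^{-j-1}$, inequality (5) reads
$$F(b_j)\le2^{10}4^j\Lambda\ell+F(b_{j+1})/8.$$
Since $F$ is bounded, iteration gives $F(1)\le2^{11}\Lambda\ell$.

Let $w_s=\|z_s\|$ for an optimal 1-admissible family. Given a nonempty $B\subset\Gamma$, let $\varphi$ equal 1 on $Z$ and $\max_{s\in B}z_s$ elsewhere. Since $y_s(s)=1$ and $y_s(t)=0$, we have $\varphi=1$ on $B$ and $\varphi(t)=0$. Now (3) gives $\rho(B)\le c(Z,\overline Z)+w(B)$. ∎

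### D. The matroid

Fix integers $\tau\ge2$ and $k\ge1$, and put
$$d=\tau k,\qquad n=64\tau^2,\qquad p=dn,\qquad \Lambda_0=64\log\tau .$$
Let $\Phi=\{1,\dots,d\}\times\{1,\dots,n\}$.

An *ordering system* $\omega$ assigns to each $s\in\Phi$ a linear order of $\Phi$. Let $N_{s,j}$ consist of the first $jn$ elements in the order of $s$, for $1\le j\le d$. A set is *$\omega$-regular* if it meets every $N_{s,j}$ in at most $j\Lambda_0$ elements. It is *$\omega$-good* if it can be made $\omega$-regular by deleting fewer than $k$ elements.

**Lemma IV.2.** There are $d$-element sets $A_1,\dots,A_{2^k}\subset\Phi$ such that:

1. the union $A(I)=\bigcup_{i\in I}A_i$ has at least $(d-k)|I|$ elements whenever $|I|\le2\tau$;
2. for every $\omega$, fewer than $p^3$ of the $A_i$ fail to be $\omega$-good.

*Proof.* Let the $A_i$ be the graphs of independent uniformly random maps from $\{1,\dots,d\}$ to $\{1,\dots,n\}$.

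For $|I|=j\le2\tau$, expose the $jd$ points one at a time. Each repeats an earlier point with conditional probability at most $2\tau/n$. The probability of at least $jk$ repetitions is at most
$$\binom{jd}{jk}\Big(\frac{2\tau}n\Big)^{jk}\le\Big(\frac{2e\tau^2}n\Big)^{jk}\le8^{-jk}.$$
So property 1 fails with probability at most $\sum_{j\ge1}2^{jk}8^{-jk}\le1/3$.

Next fix $\omega$ and consider one random graph $A$. For a set $\mathcal J$ of pairs $(s,j)$, let $N(\mathcal J)$ be the union of the sets $N_{s,j}$, and let $\operatorname{wt}(\mathcal J)$ be the sum of the values $j$. Choose $\mathcal J$ to maximize
$$|A\cap N(\mathcal J)|-\Lambda_0\operatorname{wt}(\mathcal J).$$
By maximality, $A\setminus N(\mathcal J)$ is regular, and $u=|A\cap N(\mathcal J)|$ is at least $\Lambda_0\operatorname{wt}(\mathcal J)$. If $A$ is not good, then $u\ge k$.

Fix $u\ge k$ and put $z=k/(2p)$. Then $z\le1/2$ and $\log(1/z)=7+3\log\tau\le\Lambda_0$. The number of sets $\mathcal J$ of weight at most $u/\Lambda_0$ is at most
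$$z^{-u/\Lambda_0}\prod_{j\ge1}(1+z^j)^p\le2^ue^{2pz}\le(2e)^u.$$
Each of them has $|N(\mathcal J)|\le nu/\Lambda_0$, so
$$\Pr\{|A\cap N(\mathcal J)|\ge u\}\le\binom{|N(\mathcal J)|}{u}n^{-u}\le(e/\Lambda_0)^u.$$
Hence $A$ fails to be good with probability at most $\sum_{u\ge k}4^{-u}\le2^{-k}$.

The probability that at least $p^3$ of the $A_i$ fail is therefore at most $\binom{2^k}{p^3}2^{-kp^3}\le1/(p^3)!$. There are $(p!)^p\le(p^2)!$ ordering systems, so property 2 fails with probability at most $1/2$. Both properties thus hold with positive probability. ∎

Fix such a family and define
$$g(S,I)=|S\cup A(I)|-(d-2k)|I|,\qquad f(S)=\min\Big\{d,\ \min_{|I|\le2\tau}g(S,I)\Big\}.$$

**Lemma IV.3.** The function $f$ is a matroid rank function. It satisfies $f(A_i)\le2k$ and $f(S)\ge\min\{|S|,k\}$. Every set of more than $nk$ elements contains a set $B$ with $|B|=f(B)=d$.

*Proof.* Property 1 gives $g(S,I)\ge k|I|$. Thus $f(\emptyset)=0$ and $f(S)\ge\min\{|S|,k\}$. If $f(S)<d$, a minimizing $I$ has $|I|<\tau$. Clearly $f$ is integer-valued and nondecreasing, and it grows by at most 1 when an element is added.

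The submodular inequality for $S,S'$ follows from monotonicity if either value is $d$. Otherwise take minimizers $I,I'$. Then $|I\cup I'|\le2\tau$, and
$$g(S,I)+g(S',I')\ge g(S\cup S',I\cup I')+g(S\cap S',I\cap I').$$
So $f$ is a matroid rank function.

Taking $I=\{i\}$ gives $f(A_i)\le2k$. Finally, $f(W)<d$ implies $|W|<d+\tau d\le nk$. A larger set therefore has rank $d$, and we take $B$ to be a basis of it. ∎

### E. One sink excludes few rate vectors

Put $\Lambda=2\Lambda_0$ and $\gamma=2^{15}\Lambda=2^{22}\log\tau$. Let $R^{(i)}$ equal $1/\gamma$ on $A_i$ and zero elsewhere.

**Lemma IV.4.** If $\rho_t\ge f$, then fewer than $p^5$ of the vectors $R^{(i)}$ lie outside $P(\rho_t)$.

*Proof.* Suppose otherwise. Each excluded vector has a nonempty witness $T_i\subset A_i$ with $\rho_t(T_i)<|T_i|/\gamma$. At least $p^4$ witnesses have a common size $m$. Let $i$ be uniform among their indices. Since $\min\{m,k\}\le f(T_i)<m/\gamma$, we have $m>\gamma k$.

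We first prune $T_i$ so that (2) holds. Consider the following zero-sum game. The first player chooses, for each $i$, a distribution on subsets $T\subset T_i$, subject to $\mathbb E|T|\ge m/2$. These strategies form a compact convex set. The second player chooses a distribution on pairs $(s,H)$ with $|H|\le n$, and receives
$$\mathbb E\big[\mathbf 1\{s\in T\}\,(|T\cap H|-\Lambda)\big].$$

Fix a strategy of the second player, and put $x_s(s')=\Pr\{s'\in H\mid s\}$, with $x_s=0$ if $s$ is never chosen. Then $0\le x_s\le1$ and $x_s(\Phi)\le n$. Ordering $\Phi$ by decreasing $x_s$, for each $s$, defines a system $\omega$.

If $A_i$ is $\omega$-good, let $T$ be a regular subset of $T_i$ with more than $m-k$ elements. Otherwise let $T=\emptyset$. By Lemma IV.2,
$$\mathbb E|T|\ge(1-1/p)(m-k)\ge m/2.$$
Every level set of $x_s$ is an initial segment of its order. Regularity therefore gives
$$x_s(T)=\int_0^1|T\cap\{x_s>\theta\}|\,d\theta\le\Lambda_0\int_0^1\Big(1+\frac{|\{x_s>\theta\}|}n\Big)d\theta\le\Lambda .$$
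So this reply makes the payoff nonpositive. By the minimax theorem, a single strategy makes it nonpositive for all $(s,H)$. We obtain a random set $T$ that satisfies (2) whenever $\pi_s=\Pr\{s\in T\}>0$, with $\mathbb E|T|\ge m/2$ and $\rho_t(T)\le m/\gamma$.

Let $\Gamma=\{s:\pi_s\ge m/(4p)\}$, so that $\pi(\Gamma)\ge m/4$. Lemma IV.1, applied to $T\cap\Gamma$, gives weights with
$$\sum_{s\in\Gamma}\pi_sw_s\le\frac m{16},\qquad \rho_t(B)\le\frac{32\Lambda d}\gamma+w(B)=\frac d{1024}+w(B)\quad(B\subset\Gamma).$$
The set $W=\{s\in\Gamma:w_s\le1/2\}$ has $\pi(W)\ge m/8$.

By (4), $\pi(H)^2\le\Lambda\pi(H)$, and so $\pi(H)\le\Lambda$, for every $H\subset\Gamma$ with $|H|\le n$. If $|W|\le nk$, it would follow that $\pi(W)\le k\Lambda<m/8$. Hence $|W|>nk$, and Lemma IV.3 supplies $B\subset W$ with $|B|=f(B)=d$. Then
$$d\le\rho_t(B)\le d/1024+d/2,$$
a contradiction. ∎

*Proof of the lower bound in Theorem III.1.* Let $\tau\ge2$ be the least integer with $\tau>2^{23}\alpha\log\tau$. Then $\tau=O(\alpha\log\alpha)$. Put $k=\lfloor p/(64\tau^3)\rfloor$.

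If $k\ge1$, build $f$ on $64\tau^3k$ of the sources and give the others rank zero. We have
$$R^{(i)}(A_i)=\tau k/\gamma>2k\alpha\ge\alpha f(A_i).$$
A network realizing $f$ within $\alpha$ must therefore exclude all $2^k$ vectors $R^{(i)}$. It also has $\rho_t\ge f$ at every sink, because $P(f)\subset P(\rho_t)$. Lemma IV.4 gives $q\ge2^k/p^5$, which is trivially true for $k=0$ as well. Thus $\log q\ge p/(64\tau^3)-6\log p$. ∎

## V. Direct Part

### F. Tests and fingerprints

Let $f$ be any polymatroid. Choose a set $Z$, a partition $(Y_i)$ of $\Phi$, and a set $B_i\subset\Phi$ for each part. The associated *test* is the function with $\psi(\emptyset)=0$ and, for $S\ne\emptyset$,
$$\psi(S)=f(Z)+\sum_{i:\,S\cap Y_i\ne\emptyset}\Big(f(B_i)+\sum_{s\in S\cap Y_i}f(s|Z\cup B_i)\Big).\tag{8}$$
Submodularity and monotonicity give $\psi\ge f$. The case of one part, with $B_1=\emptyset$, is
$$\psi_Z(S)=f(Z)+\sum_{s\in S}f(s|Z).$$

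A test is a sum of terms $c\,\mathbf 1\{S\cap H\ne\emptyset\}$ with $c\ge0$. For each term, introduce a relay with edges of capacity $c$ from the sources in $H$ and one edge of capacity $c$ to a sink $t$. Then $\rho_t=\psi$. Using separate relays, any $q$ tests give a two-hop network with $q$ sinks whose capacity region contains $P(f)$. It remains to find few tests that together exclude every $R\notin\alpha P(f)$.

We repeatedly use the following selection. Given sets $Z,S$ and thresholds $\theta_s\ge0$, start from $U=\emptyset$. Add elements $s\in S$ one at a time, as long as some $s$ has $f(s|Z\cup U)>\theta_s$. The resulting *fingerprint* $U\subset S$ satisfies
$$\sum_{s\in U}\theta_s\le f(U|Z),\qquad f(s|Z\cup U)\le\theta_s\quad(s\in S).\tag{9}$$

### G. Detecting sets of low rank

Say that a test $\psi$ *detects* $A$ if $\psi(T)<|T|$ for some $T\subset A$.

**Lemma V.1.** Let $a\ge4$ and $1\le d\le p$. Put
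$$\ell=d/a,\qquad J=\lceil\log(2p/d)\rceil,\qquad u=2^{18}J^5p/a^3.$$
Let $\mathcal A$ be a nonempty family of $d$-element sets, each with $f(A)\le\ell$. Then some test detects at least a fraction $\big(4ap^2\binom p{\le u}\big)^{-1}$ of $\mathcal A$.

*Proof.* Suppose first that $d<2^{13}J^3p/a^2$. Take a fingerprint $U$ of $A$ with $Z=\emptyset$ and threshold $1/2$. Then $|U|\le2\ell\le u$ and $\psi_U(A)\le\ell+d/2<d$. The most frequent $U$ gives the required test. From now on assume
$$d\ge2^{13}J^3p/a^2.\tag{10}$$

*Step 1: a common set.* Put $h=d/(4J)$ and $\lambda=a/(32J)$. With $A$ uniform on $\mathcal A$, choose $Z$ to minimize $f(Z)+\lambda\,\mathbb Ef(A|Z)$. Define
$$I(A;B)=f(A|Z)-f(A|Z\cup B)=f(B|Z)-f(B|Z\cup A).$$
This quantity is nonnegative and nondecreasing in $A$. Comparing $Z$ with $\emptyset$ and with $Z\cup B$ gives
$$f(Z)\le\lambda\ell=h/8,\qquad \mathbb E\,I(A;B)\le\ell/\lambda\quad(B\in\mathcal A).\tag{11}$$

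*Step 2: a partition.* For $0\le j\le J$ put
$$\theta_j=\frac{J-j}{2J},\qquad D_j=2^{-j}p,\qquad \operatorname{cl}_j(B)=\{s:f(s|Z\cup B)\le\theta_j\}.$$
Note that $d/4<D_J\le d/2$.

Initially all sources are unassigned. Run phases $j=1,\dots,J$. In phase $j$, as long as some $B\in\mathcal A$ has at least $D_j$ unassigned elements in $\operatorname{cl}_j(B)$, make these elements the next part $Y_i$ and set $B_i=B$. The final remainder is $Y_0$, with $B_0=\emptyset$. Let $\psi^*$ be the resulting test (8).

Phase $j$ creates at most $2^j$ parts. For each $A\in\mathcal A$, these parts together contain at most $D_{j-1}=2D_j$ elements of $\operatorname{cl}_{j-1}(A)$. This is trivial for $j=1$, and otherwise holds because phase $j-1$ has ended. Likewise $|A\cap Y_0|<d/2$.

By (11) and Markov's inequality, at least half of the members of $\mathcal A$ satisfy
$$\sum_{j=1}^J2^{-j}\sum_{i\text{ in phase }j}I(A;B_i)\le\frac{2J\ell}\lambda.\tag{12}$$
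Fix such an $A$. Choose a phase $j$ whose parts contain at least $2h$ elements of $A$. Call a part of this phase *heavy* if it contains more than $4\ell$ elements of $A$, and *light* otherwise.

Let $T$ be the set of elements of $A$ in heavy parts. If $|T|\ge h$, then
$$\psi^*(T)\le h/8+|T|/4+|T|/2<|T|,$$
so $\psi^*$ detects $A$. In Step 3 we treat the other case, in which the light parts contain at least $h$ elements of $A$.

*Step 3: a small set containing many elements of $A$.* For each part of phase $j$, take a fingerprint $U_i$ of $A\cap Y_i$ over $Z$ with threshold $\theta_{j-1}$. Put $W_i=Y_i\cap\operatorname{cl}_{j-1}(U_i)$. Then
$$A\cap Y_i\subset W_i\subset\operatorname{cl}_{j-1}(A).$$
Also $f(U_i|Z)\ge\theta_{j-1}|U_i|$, while $f(U_i|Z\cup B_i)\le\theta_j|U_i|$. Hence
$$|U_i|\le2J\,I(U_i;B_i)\le2J\,I(A;B_i).$$
Summing over the phase and using (12), we obtain
$$\sum_i|W_i|\le2D_j,\qquad \sum_i|U_i|\le2^{j+2}J^2\ell/\lambda.\tag{13}$$

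Put $\nu=h^2/(32\ell D_j)$. There are at least $h/(4\ell)$ light parts, so $2^j\ge h/(4\ell)$. By (10),
$$\nu\ge\frac{h^3}{128\ell^2p}=\frac{a^2d}{2^{13}J^3p}\ge1.$$
Let $n=\lfloor\nu\rfloor\ge\nu/2$ and $m=h/(2n)$. Since $D_j\ge h$, we have $m\ge16\ell D_j/h\ge4\ell$.

Scan the parts of phase $j$ in order. Close an interval of parts as soon as its light parts contain at least $m$ elements of $A$. Each interval uses fewer than $m+4\ell\le2m$ such elements, so we obtain $n$ disjoint intervals.

Divide the summands in (13) by their respective bounds, add the two, and average over these intervals. For one interval, the unions $W$ of its sets $W_i$ and $U$ of its sets $U_i$ satisfy
$$|W|\le\frac{4D_j}n,\qquad |U|\le\frac{2^{j+3}J^2\ell}{\lambda n}\le\frac{2^9J^2\ell^2p}{\lambda h^2}=u.$$
Furthermore,
$$|A\cap W|^2\ge m^2\ge\frac{h^2}{4n\nu}=\frac{8\ell D_j}n\ge2\ell|W|.\tag{14}$$
The nonempty set $W$ is determined by the interval and by $U$, since $U_i=U\cap Y_i$. There are therefore at most $p^2\binom p{\le u}$ possible sets $W$.

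*Step 4: a collision.* If $\psi^*$ detects a quarter of $\mathcal A$, we are done. Otherwise Step 3 applies to at least a quarter of $\mathcal A$. Hence a subfamily $\mathcal A'$ of relative size at least $\big(4p^2\binom p{\le u}\big)^{-1}$ shares one set $W$.

For independent uniform $A,A'\in\mathcal A'$, Cauchy–Schwarz and (14) give
$$\mathbb E|A\cap A'|\ge\sum_{s\in W}\Pr\{s\in A\}^2\ge\frac{(\mathbb E|A\cap W|)^2}{|W|}\ge2\ell.$$
Since $|A\cap A'|\le a\ell$, some fixed $A'$ has $|A\cap A'|>\ell$ for at least a fraction $1/a$ of the sets $A\in\mathcal A'$. The test $\psi_{A'}$ detects all of these, because $\psi_{A'}(A\cap A')=f(A')\le\ell$. ∎

### H. Assembling the network

*Proof of the upper bound in Theorem III.1.* The $2^p$ tests $\psi_Z$ realize $f$ exactly, since $\psi_S(S)=f(S)$. This settles bounded $\alpha$, by the choice of $K_1$. If $\alpha\ge p$, the single test $\psi_\emptyset$ suffices. We may thus assume $\alpha<p$ and
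$$a:=\frac{\alpha-3}{2(3\log\alpha+2)}\ge4.$$

We use two groups of tests. The first consists of all $\psi_U$ with $|U|\le2p/\alpha^3$.

For the second, let $w$ be an integer power of two with $f(s)/(2p)<w\le f(s)$ for some $s$. Let $d$ be an integer with $ap/\alpha^3\le d\le p$. There are $O(p^2\log p)$ pairs $(w,d)$. For each pair, apply Lemma V.1 to $f/w$ and to the family of all $d$-element sets with $f(A)\le wd/a$. Remove the detected sets and repeat. The family has at most $2^p$ members, so it is exhausted after $\lceil4ap^3\binom p{\le u}\rceil$ rounds. Multiplying the resulting tests by $w$ gives tests for $f$.

Here $J=O(\log\alpha)$, so $p/\alpha^3\le u=O(p\log^8\alpha/\alpha^3)$. Thus $\log\binom p{\le u}\le u\log(e\alpha^3)$, and the logarithm of the total number of tests is
$$O\big(p\log^9\alpha/\alpha^3+\log p\big).$$

Suppose that $R\ge0$ passes every test, but $R(S)>\alpha\phi$ for some $S$, where $\phi=f(S)$. The test $\psi_\emptyset$ gives $R_s\le f(s)$ for all $s$, so $\phi>0$.

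Let $S_1=\{s\in S:R_s\ge\alpha^3\phi/p\}$. Take a fingerprint $U$ of $S_1$ over $\emptyset$ with thresholds $R_s/2$. By (9), $|U|\le2p/\alpha^3$. Therefore
$$R(S_1)\le\psi_U(S_1)\le\phi+R(S_1)/2,$$
that is, $R(S_1)\le2\phi$. The elements of $S$ with $R_s<\phi/p$ contribute at most $\phi$.

The remaining elements of $S$ contribute more than $(\alpha-3)\phi$. Round their rates down to powers of two. At most $3\log\alpha+2$ values occur, so one value $w$ is taken on a set $A$ with
$$w|A|\ge a\phi\ge af(A).$$
We have $|A|\ge ap/\alpha^3$, and $f(s)/(2p)<w\le f(s)$ for $s\in A$. Hence some test $\psi$ of the second group satisfies $\psi(T)<w|T|\le R(T)$ for some $T\subset A$. This is a contradiction, so $\mathcal C(\mathcal N)\subset\alpha P(f)$. ∎

## VI. Matching the Capacity Function

For correlated sources, Han's condition involves $\rho_{\mathcal N}$ itself. Let $Q^*(p,\alpha)$ be the least number of sinks that suffices, for every polymatroid $f$ on $p$ sources, to obtain
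$$f\le\rho_{\mathcal N}\le\alpha f.\tag{15}$$

**Theorem VI.1.** For $\alpha\ge2$ and $\beta=(\alpha-1)/2$,
$$Q(p,\alpha)\le Q^*(p,\alpha)\le(p+1)\binom p{\le p/\beta^2}.$$

*Proof.* Condition (15) implies realization within $\alpha$, which gives the first inequality.

For the second, let $Z_j$ be a $j$-element set of least $f$-value, for $0\le j\le p$. Use the tests $\psi_{Z_j\cup U}$ with $|U|\le p/\beta^2$. Fix $S$ and put $\phi=f(S)$. If $\phi=0$, then $\psi_\emptyset(S)=0$.

Otherwise some $Z=Z_j$ minimizes $f(Z)-\beta\phi|Z|/p$ over all subsets of $\Phi$. Comparison with $\emptyset$ and with $Z\cup S$ gives $f(Z)\le\beta\phi$ and $|S\setminus Z|\le p/\beta$. Take a fingerprint $U$ of $S$ over $\emptyset$ with threshold $\beta^2\phi/p$. Then $|U|\le p/\beta^2$, and
$$\psi_{Z\cup U}(S)\le(\beta+1)\phi+\frac p\beta\cdot\frac{\beta^2\phi}p=\alpha\phi.\qquad∎$$

We do not claim that the matroid of Section IV is an entropy function. For condition (15), however, exponentially many sinks are needed even for an explicit linear source.

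**Example.** Let $n\ge4$ be a power of two and $r=\lceil\sqrt{2n}\,\rceil<n$. Let $\Phi$ consist of $b$ copies of the plane $\mathbb F_n^2$. On each plane choose independently a uniform polynomial of degree at most $r$, and let $X_s$ be its value at $s$. Put $f(S)=H(X_S)$, measured in $n$-ary units, and suppose that (15) holds.

Attach each source to the network through a new edge of capacity 1. This changes $\rho_t$ to
$$\rho_t'(S)=\min_{U\subset S}\big(\rho_t(U)+|S\setminus U|\big),$$
and $f\le\rho_t'\le\rho_t$.

Let $T$ consist of an independent uniform nonvertical line in each plane. Then $\pi_s=1/n$, and (2) holds with $\Lambda=2$. Since $\binom{r+2}2\ge n$, a plane has $n$ points at which the values are independent. Let $B$ consist of a uniform translate of these points in each plane. Then $f(B)=bn$ and $\Pr\{s\in B\}=1/n$. Averaging the conclusion of Lemma IV.1 over $B$ gives
$$bn\le4112\,\mathbb E\rho_t'(T).$$

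Replacing one line changes $\rho_t'(T)$ by at most $n$. By the bounded-differences inequality [17], $\rho_t'(T)$ falls at least $\xi$ below its mean with probability at most $\exp(-2\xi^2/(bn^2))$. Thus
$$\Pr\{\rho_t'(T)\le10^{-4}bn\}\le\exp(-10^{-8}b).$$

On the other hand, $f(T)=b(r+1)$ for every outcome. Choose $n=\Theta(\alpha^2)$ so that $\alpha(r+1)\le10^{-4}n$. By (15), the displayed event then occurs for at least one sink at every outcome. Therefore $q\ge\exp(10^{-8}b)$. Since $p=bn^2$, this is $\log q=\Omega(p/\alpha^4)$.

**Remark VI.1.** Theorem III.1 settles the exponent of $\alpha$ for capacity regions. For capacity functions, Theorems III.1 and VI.1 place it between 2 and 3, and we do not know its value. The exponent for the subclass of entropy functions is also open.

## References

[1] T. S. Han, "Polymatroids with network coding," arXiv:1004.1564, 2010.

[2] T. S. Han, "Multicasting correlated multiple sources to multiple sinks over a noisy network," arXiv:0901.0608.

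[3] T. S. Han, "Slepian-Wolf-Cover theorem for networks of channels," *Information and Control*, vol. 47, pp. 67–83, 1980.

[4] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inform. Theory*, vol. 46, pp. 1204–1216, 2000.

[5] N. Megiddo, "Optimal flows in networks with multiple sources and sinks," *Mathematical Programming*, vol. 7, pp. 97–107, 1974.

[6] S. Živný, D. A. Cohen and P. G. Jeavons, "The expressive power of binary submodular functions," arXiv:0811.1885.

[7] M.-F. Balcan and N. J. A. Harvey, "Submodular functions: learnability, structure, and optimization," arXiv:1008.2159.

[8] A. Badanidiyuru, S. Dobzinski, H. Fu, R. Kleinberg, N. Nisan and T. Roughgarden, "Sketching valuation functions," *Proc. SODA*, pp. 1025–1035, 2012.

[9] N. R. Devanur, S. Dughmi, R. Schwartz, A. Sharma and M. Singh, "On the approximation of submodular functions," arXiv:1304.4948.

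[10] M. X. Goemans, N. J. A. Harvey, S. Iwata and V. Mirrokni, "Approximating submodular functions everywhere," *Proc. SODA*, pp. 535–544, 2009.

[11] T. Rothvoß, "Some 0/1 polytopes need exponential size extended formulations," *Mathematical Programming*, vol. 142, 2013.

[12] A. Barvinok, "Thrifty approximations of convex bodies by polytopes," *International Mathematics Research Notices*, 2014.

[13] S. Dughmi, Y. H. Kalayci and N. Patel, "Limitations of stochastic selection with pairwise independent priors," arXiv:2310.05240.

[14] A. Gupta, J. Hu, G. Kehne and R. Levin, "Pairwise-independent contention resolution," arXiv:2406.15876.

[15] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, "An analysis of approximations for maximizing submodular set functions I," *Mathematical Programming*, vol. 14, pp. 265–294, 1978.

[16] D. J. Kleitman and K. J. Winston, "On the number of graphs without 4-cycles," *Discrete Mathematics*, vol. 41, 1982.

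[17] C. McDiarmid, "On the method of bounded differences," in *Surveys in Combinatorics*, Cambridge University Press, 1989.
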